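# Sharp Community-Size Thresholds for the Worst-Case Price of Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Marbach study a content market in which producers use an influencer's support as a proxy for consumer demand. They show that the best equilibrium is socially optimal once the community size $N$ and the influencer's budget are large. We determine how far the condition on $N$ can be relaxed when the budget is sufficiently large. Let $\chi=(N-2)p_{\min}q_{\min}$, where $p_{\min}$ and $q_{\min}$ are the smallest interest and production probabilities. There are two explicit thresholds $\chi_1\le\chi_2$. Above $\chi_2$, some pure equilibrium is optimal. Above $\chi_1$, some equilibrium, in which producers may mix topics, is within a constant factor of optimal. For twice continuously differentiable delay functions with negative second derivative, both thresholds are sharp. In particular, for every $c<\chi_1$ we construct markets with $\chi\ge c$ whose optimal welfare is $\Omega(N^2)$, while every pure or mixed equilibrium has welfare $O(N)$, however large the budget. These markets have an $N$-dimensional topic space and an interest function that depends on $N$.

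## 1. Introduction

How large must a community be before one influencer can stand in for all of its members? Su and Marbach [1] provide a model in which this question is precise. Members of a community produce and consume content, and an influencer relays it. Consumers divide their attention among the influencer, individual producers, and outside sources. Producers cannot observe the consumers, so they choose topics to attract the influencer's support. The welfare that the best equilibrium loses as a result is the *price of influence*.

The key result of [1] is that this price is zero if the community size $N$ and the influencer's budget are large enough. The required size depends on $p_{\min}$, the least probability that a member is interested in a topic, and on $q_{\min}$, the least probability that a member's post on a topic is relevant. Su and Marbach leave open how fast efficiency is approached and how large a nonzero price can be. We address two questions:

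1. How far can the condition on the community size be weakened?
2. When it fails, does the influencer remain a good approximate proxy?

One would expect the second answer to be yes. Producers overlook only the utility that consumers get by following them directly. That utility is $O(N)$ in total, whereas welfare can be of order $N^2$. We show that overlooking it can nevertheless destroy almost all welfare.

Our results are stated in terms of the *cohesion* $\chi=(N-2)p_{\min}q_{\min}$ and two constants $\chi_1\le\chi_2$. The constants depend only on the consumers' delay function and attention budget.

*Collapse below the first threshold.* Suppose that the delay function has a continuous negative second derivative. For each $c<\chi_1$ and all large $N$, we construct a market with $\chi\ge c$ in which every equilibrium attains only an $O(1/N)$ fraction of the optimal welfare. This holds for all influencer budgets above a constant multiple of $N$, even if producers may mix topics. The topic space and the interest function depend on $N$.

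*Bounded loss above it.* If $\chi\ge c>\chi_1$ and the budget is large enough for the given market, some possibly mixed equilibrium attains a constant fraction of the optimum.

*No loss above the second threshold.* If $\chi>\chi_2$ and the budget is large enough, some pure equilibrium is optimal. Between the thresholds, a constant fraction can be lost.

Under these assumptions, the worst ratio of optimal welfare to best equilibrium welfare is as follows. The worst case is over markets with $N$ members and $\chi\ge c$ that have an equilibrium.

| Range of $c$ | Worst-case ratio |
|---|---|
| $0<c<\chi_1$ | $\Theta(N)$ |
| $\chi_1<c<\chi_2$ | bounded, and bounded away from $1$ for large $N$ |
| $c>\chi_2$ | exactly $1$ |

Section 2 reviews related work and Section 3 defines the model. Section 4 states the results, which Sections 5 and 6 discuss. The proofs are in the appendices.

## 2. Related Work

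### 2.1 Content Markets

The closest work is [1]. We use its model, its observation that producers in effect maximize the support of the influencer's followers, and its method of proving efficiency by ruling out direct following. Its proof requires $(N-1)p_{\min}q_{\min}>\theta'(0)/\theta'(M)$, in the notation below, together with conditions involving the outside sources. It gives no lower bound on the price of influence, and we know of no subsequently published one.

Yao et al. [2] bound the price of anarchy when creators compete under top-$K$ recommendation. Ali et al. [3] study when consumers bypass a content intermediary. Huttenlocher et al. [4] show that a user-centric matching policy can cause a cascade of user and creator departures. Our example also has a departing audience. However, it is a static game in which anyone may return, and the conclusion covers every equilibrium.

### 2.2 Perturbed Potential Games

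With perfect information, the market is a potential game whose potential is social welfare [1]. Candogan et al. [5] study dynamics in games close to potential games. Balcan et al. [6] and Brown et al. [7] show that small errors or missing information can lead dynamics to poor outcomes. Our bound concerns the best equilibrium, that is, the price of stability [8], so we must exclude good equilibria altogether.

### 2.3 Gates in Games

Using small groups of players as gates is a standard idea in equilibrium complexity [9]. Selecting the first nonzero input by geometrically decreasing weights is also standard. The work here is to build a gate of unlimited sensitivity from a constant number of members, using only the attention model of [1].

## 3. Mathematical Model

### 3.1 Content Market

The topics form a compact convex metric space $(\mathcal T,d)$. The community $\mathcal C\subset\mathcal T$ has $N\ge3$ members, each both a producer and a consumer. If producer $z$ chooses topic $x$, its content has value
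$$B(z|y)=g(d(x,z))\,f(d(x,y))$$
to consumer $y\ne z$. Here $f,g:\mathbb R_+\to[0,1]$ are continuous and strictly decreasing. Let $p_{\min}$ and $q_{\min}$ be the minima of $f(d(x,y))$ and $g(d(x,y))$ over $x\in\mathcal T$ and $y\in\mathcal C$. Both are positive.

The delay function $\theta:\mathbb R_+\to[0,1)$ is continuously differentiable, strictly increasing and strictly concave, with $\theta(0)=0$ and limit $1$. The influencer follows producers at rates $\mu_{\rm infl}(z)$ that sum to at most $K$. Consumer $y$ follows the influencer at rate $\mu_0(y)$, producer $z$ at rate $\mu(z|y)$, and outside sources at rate $\lambda(y)$. These rates sum to at most $M$. Write
$$s_z=\theta(\mu_{\rm infl}(z)),\quad t_y=\theta(\mu_0(y)),\quad a_y=\sum_{z\ne y}s_zB(z|y),\quad \gamma_z=\sum_{y\ne z}t_yB(z|y).$$
After dividing by the production rate, the utility of $y$ is
$$U_y=a_yt_y+\sum_{z\ne y}B(z|y)\,\theta(\mu(z|y))+w\,\theta(\lambda(y)),$$
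where $w>0$ is the weight of outside sources ($r_0B_0/r_p$ in [1]). Social welfare is $\Phi=\sum_yU_y$, and $\Phi^*$ is its maximum.

We fix $\theta$ and $M$ throughout. A *market* is a choice of $\mathcal T,\mathcal C,f,g,w$.

### 3.2 Game with Imperfect Information

**Definition 1** ([1]). A profile is an *equilibrium* if the following hold.

1. The influencer's rates maximize $\sum_zs_z\gamma_z$. If $t=0$, the influencer splits $K$ equally.
2. Each consumer's rates maximize $U_y$.
3. Each producer's topic maximizes $s_z$, where the influencer re-optimizes and all other choices stay fixed.

We also allow a producer to draw the topics of its posts from a distribution, in which case $B(z|y)$ denotes the mean value. "Equilibrium" includes these *mixed* profiles, and the equilibria of [1] are called *pure*. Mixing does not change $\Phi^*$, because $\Phi$ is affine in each producer's values. We prove existence directly wherever we need it.

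### 3.3 The Thresholds

Put $h=\theta(M)$ and $\rho=\theta'(M)/\theta'(0)\in(0,1)$. Let $G$ be the inverse of $\theta'$ on $(0,\theta'(0)]$, extended by zero to larger arguments. Define $\chi_1$ and $\chi_2$ by
$$G\!\left(\frac{\theta'(0)}{1+\chi_1}\right)+G\!\left(\frac{\theta'(M)}{\chi_1}\right)=M,\qquad \chi_2=\frac1\rho-1. \tag{1}$$
The left side of the first equation is continuous and increases strictly from $0$ to $\infty$, so $\chi_1$ is well defined. Its first term equals $M$ at $\chi_2$. Hence $\chi_1\le\chi_2$, with equality exactly when $\rho\ge(\sqrt5-1)/2$.

For example, $\theta(\mu)=1-e^{-\mu}$ gives $\chi_2=e^M-1$ and $\chi_1=\min\{e^M-1,(\sqrt5-1)/2\}$.

## 4. Results on the Price of Influence

### 4.1 Collapse of Welfare

Our main result is the following lower bound.

**Proposition 1.** *Suppose that $\theta$ is twice continuously differentiable with $\theta''<0$, and let $0<c<\chi_1$. There are constants $k,N_0,C_1,C_2>0$ such that, for every $N\ge N_0$, some market with $N$ members and $\chi\ge c$ has the following properties for every $K\ge kN$:*

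- *a pure equilibrium exists;*
- *$\Phi^*\ge C_1N^2$;*
- *every equilibrium, pure or mixed, has $\Phi\le C_2N$.*

The proof is in Appendix B. In these markets the price of influence is $(1-O(1/N))\Phi^*$.

### 4.2 Efficiency Guarantees

The next result shows that neither the order $N$ nor the threshold $\chi_1$ can be increased.

**Proposition 2.** *Fix a market. For all sufficiently large $K$, depending on the market, the following hold.*

*(a) Every equilibrium has $\Phi^*\le(1+4N/\chi)\Phi$.*

*(b) If $\chi\ge c>\chi_1$, some possibly mixed equilibrium has $\Phi^*\le C_3\Phi$, where $C_3$ depends only on $\theta,M,c$.*

*(c) If $\chi>\chi_2$, some pure equilibrium has $\Phi=\Phi^*$.*

The proof is in Appendix C. Part (c) weakens the size condition of [1] and removes its dependence on $w$.

When $\chi_1=\chi_2$, Proposition 1 shows that part (c) is sharp. The remaining case is covered by the following result, proved in Appendix D.

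**Proposition 3.** *Let $\chi_1<c<\chi_2$. There are constants $k,N_0,C_4>0$ such that, for every $N\ge N_0$, some market with $N$ members and $\chi\ge c$ has $\Phi\le(1-C_4)\Phi^*$ in every equilibrium whenever $K\ge kN$.*

## 5. Discussion of Results

### 5.1 Meaning of the Thresholds

Direct following makes the proxy inaccurate, and consumers who abandon the influencer allow the inaccuracy to accumulate. The first effect needs outside sources to be weak enough, and the second needs them to be strong enough. Below $\chi_1$, a single value of $w$ permits both. Above $\chi_2$, a well-funded influencer displaces direct following for every $w$.

### 5.2 How the Audience Is Lost

In Proposition 1, producers choose among a sequence of topics. Each topic drops five consumers served by its predecessor and adds four new ones. Two side groups alternately make the next topic slightly more attractive than the current one. Gates ensure that the appropriate side group follows the influencer and that dropped consumers leave. An induction then eliminates every topic with a large audience.

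The gates rely on an asymmetry of the model. Extra value from a directly followed producer affects a consumer's attention to the influencer differently from the same value from anyone else. Two producers can therefore affect each other's incentives with opposite signs, which is impossible in an exact potential game.

## 6. Conclusion

In the worst case, efficiency does not arrive gradually as a community grows. When $\chi_1=\chi_2$, the worst-case ratio falls directly from order $N$ to exactly $1$. The collapse occurs even though the utility that producers overlook is only an $O(1/N)$ fraction of the optimum.

The construction uses a high-dimensional topic space, large constants, and payoff differences that vanish as $N$ grows. It concerns exact equilibria. We leave open what happens in fixed dimension, for approximate equilibria, and at the thresholds themselves.

## References

[1] J. Su and P. Marbach. The role of social support and influencers in social media communities. arXiv preprint, October 2024.

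[2] F. Yao, C. Li, D. Nekipelov, H. Wang, and H. Xu. How bad is top-$K$ recommendation under competing content creators? arXiv:2302.01971.

[3] S. N. Ali, N. Immorlica, M. Jagadeesan, and B. Lucier. Flattening supply chains: When do technology improvements lead to disintermediation? arXiv:2502.20783.

[4] D. Huttenlocher, H. Li, L. Lyu, A. Ozdaglar, and J. Siderius. Matching of users and creators in two-sided markets with departures. arXiv:2401.00313.

[5] O. Candogan, A. Ozdaglar, and P. A. Parrilo. Dynamics in near-potential games. arXiv:1107.4386.

[6] M.-F. Balcan, A. Blum, and Y. Mansour. The price of uncertainty. *ACM Conference on Electronic Commerce*, 2009.

[7] P. N. Brown, H. P. Borowski, and J. R. Marden. Are multiagent systems resilient to communication failures? arXiv:1710.08500.

[8] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM Journal on Computing* 38(4), 2008.

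[9] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39(1), 2009.

[10] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33(3), 1965.

## Appendix A. Preliminary Results

### A.1 Optimal Rates

Consumer $y$ faces sources with weights $a_y$, $B(z|y)$ and $w$. By strict concavity, the optimal rates are unique. A source of weight $W>0$ receives rate $\mu=G(\Lambda/W)$, where the multiplier $\Lambda$ makes the rates sum to $M$. Thus
$$\Lambda\ge W\theta'(\mu),\quad\text{with equality if }\mu>0, \tag{2}$$
and the source is followed exactly when $W\theta'(0)>\Lambda$. The influencer's problem has the same form, with weights $\gamma_z$ and budget $K$.

Call $y$ *on* if $t_y=h$ and *off* if $t_y=0$.

**Lemma 1.** *A consumer does not follow a source whose weight is at most $\rho$ times that of another source. In particular, $y$ is off if $a_y\le\rho w$, and on if $a_y\ge\max\{1,w\}/\rho$.*

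*Proof.* By (2), every weight $W$ satisfies $\Lambda\ge W\theta'(M)=\rho W\theta'(0)$. ∎

**Lemma 2.** *Suppose that $t\ne0$ and the influencer optimizes.*

*(a) With the other weights fixed, $s_z$ is nondecreasing in $\gamma_z$. If all the influencer's rates are positive, every increase in $\gamma_z$ strictly increases $s_z$.*

*(b) For $\delta,r\in(0,1)$ there is $k$, depending only on $\theta,\delta,r$, such that $K\ge kN$ and $\gamma_z\ge r\max_{z'}\gamma_{z'}$ imply $s_z\ge1-\delta$.*

*Proof.* (a) Increasing $\gamma_z$ weakly increases the multiplier. The other rates therefore weakly decrease, and $z$ receives the remainder. If all rates are positive, these changes are strict.

(b) Some rate is at least $k$, so the multiplier is at most $\theta'(k)\max_{z'}\gamma_{z'}$. By (2), $\theta'(\mu_{\rm infl}(z))\le\theta'(k)/r$. This bound tends to zero as $k\to\infty$. ∎

In particular, a producer who maximizes $\gamma_z$ satisfies condition 3 of Definition 1.

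### A.2 Markets with Prescribed Menus

It is convenient to specify the values that producers can offer, and then to realize them by distances.

A *menu system* consists of a nonempty finite set of *common vectors* $u_j\in\mathbb R_+^{\mathcal C}$ and, for each $z$, a nonempty compact set $P_z\subset\mathbb R_+^{\mathcal C}$ of *private vectors* of $\ell_1$-norm at most $1$. The *items* of $z$ are the sums of a common vector and a vector in $P_z$. Given a profile, put $A=\max_jt\cdot u_j$.

**Lemma 3.** *Fix $0<c<c'$, $w>0$ and $b_1,\delta\in(0,1)$. There are $L\ge25$, $k>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $\beta=c'/(N-1)$. For every menu system whose items have entries at most $b_1$, there is a market with outside weight $w$ and $\chi\ge c$ such that:*

*(a) For each item $u$ of $z$, some topic gives $B(z|y)=\beta+u(y)$ for all $y\ne z$. There is also a topic that gives $B(z|y)\le\beta$ for all $z\ne y$.*

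*(b) Every profile has $\Phi\le(2A+L)N$.*

*(c) If $K\ge kN$, every equilibrium with $A\ge L$ is* regular*, meaning that for every $z$:*

- *$s_z\ge1-\delta$;*
- *$B(z|y)=\beta+\bar u_z(y)$ for $y\ne z$, where $\bar u_z$ is a convex combination of items of $z$ that maximize $\sum_{y\ne z}t_yu(y)$.*

*Proof.* Choose $\varepsilon\in(0,1/2]$ with $e^{-\varepsilon/2}c'>c$ and $e^{\varepsilon/2}b_1<1$. Work in $\mathbb R^{\mathcal C}$ with the maximum norm, and place member $y$ at the unit vector $e_y$. For an item $u$ of $z$, let $\xi(z,u)$ have coordinate $1/2$ at $z$ and coordinate $u(y)/4$ at each $y\ne z$.

Let $\mathcal T$ be the convex hull of the origin, the $e_y$, and all the $\xi(z,u)$. It is compact. Every $\xi\in\mathcal T$ has nonnegative coordinates, any two of which sum to at most $1$. Hence $d(\xi,e_y)=1-\xi_y$.

Define $\varphi(r)=e^{\varepsilon/2}(\beta+4r)$ on $[0,b_1/4]$, and continue it linearly to $\varphi(1)=1$. For large $N$, this function is strictly increasing and concave. Set
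$$f(d)=\varphi(1-d)\ \ (d\le1),\qquad f(d)=\varphi(0)/d\ \ (d>1),\qquad g(d)=e^{-\varepsilon d}.$$
Then $\chi=(N-2)\beta e^{-\varepsilon/2}\ge c$ for large $N$. At topic $\xi$,
$$B(z|y)\le e^{\varepsilon(\xi_z-1/2)}(\beta+4\xi_y), \tag{3}$$
with equality on the convex hull of $z$'s own points $\xi(z,u)$. These points and the origin give (a).

Consider the affine function $\ell_z(\xi)=\sum_{y\ne z}t_y(\beta+4\xi_y)$. It is at most $c'+4$ at the origin and at every $e_y$. It is at most $A+c'+3$ at every $\xi(z',u)$. By (3),
$$\gamma_z\le2(A+c'+4). \tag{4}$$
Each consumer gets at most $\theta'(0)M+w$ from direct following and outside sources. The rest of the welfare is $\sum_zs_z\gamma_z$. This gives (b) for large $L$.

For (c), let $\Gamma_z\ge A-1$ be the maximum of $\ell_z$ over $z$'s own points. Take $L$ so large that $A\ge L$ implies $(c'+4)/\Gamma_z\le\varepsilon/8$. Express any $\xi\in\mathcal T$ as a convex combination of the generating points. Let $\omega_1$ be the total weight on other producers' points, and $\omega_2$ the total weight on the origin and the unit vectors. Then
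$$\xi_z-\frac12\le\frac{\omega_2}2-\frac{\omega_1}4,\qquad \frac{\ell_z(\xi)}{\Gamma_z}\le1+\frac{\varepsilon\omega_1}8-\frac{\omega_2}2.$$
By (3), topic $\xi$ gives $\gamma_z\le\Gamma_z\exp(-\varepsilon\omega_1/8-\omega_2/4)$. So the maximum of $\gamma_z$ is $\Gamma_z$, and it is attained only at convex combinations of $z$'s best own points.

By (4), $\Gamma_z$ is at least a quarter of any producer's weight. Take $k$ from Lemma 2(b) with $r=1/4$. Each producer can then secure $s_z\ge1-\delta$, so this inequality holds in equilibrium. All the influencer's rates are therefore positive, and Lemma 2(a) forces $\gamma_z=\Gamma_z$. The mean values of $z$ thus have the stated form. ∎

In a regular equilibrium we fix one such combination for each $z$. We say that $z$ *uses* the common and private vectors that appear in it with positive weight. The objective is additive, so each used vector is optimal among the vectors of its kind.

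## Appendix B. Proof of Proposition 1

### B.1 A Consumer Who Follows a Producer Directly

Consider a consumer with three sources: the influencer with weight $a$, one producer with weight $b$, and outside sources with weight $w$. Let $\tau(a,b)$ be the resulting value of $t_y$.

**Lemma 4.** *There are $c'>c$, $w>c'/\rho$ and $b\in(0,1)$ such that $\tau$ is continuously differentiable near $(b+c',b)$. At that point, $\alpha:=\partial_a\tau>0$ and $\kappa:=-\partial_b\tau>0$.*

*Proof.* Choose $c<c'<\rho w<\chi_1$. By (1), $G(\theta'(0)/(1+c'))+G(\theta'(0)/w)<M$. So for $b<1$ close to $1$ and $a=b+c'$,
$$G(\theta'(0)b/a)+G(\theta'(0)b/w)<M.$$
Hence $\Lambda<\theta'(0)b$, and both the producer and the influencer are followed. If $\Lambda=\theta'(0)w$, decrease $w$ slightly, keeping $\rho w>c'$. This leaves the rates unchanged. The set of followed sources is now locally constant in $(a,b)$.

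On $(0,\theta'(0))$, the function $G$ is continuously differentiable with $G'<0$. The implicit function theorem applied to the budget equation gives $\partial_a\Lambda>0$ and $\partial_b\Lambda>0$. From $\mu_0=G(\Lambda/a)$ we get $\partial_b\mu_0<0$. From $\mu_0=M-G(\Lambda/b)-G(\Lambda/w)$ we get $\partial_a\mu_0>0$. ∎

Fix these values of $c',w,b,\alpha,\kappa$.

### B.2 A Gate

A gate has four producers $z_1,\dots,z_4$ and three consumers $y_1,y_2,y_3$, all distinct. It refers to two further members, an *anchor* $o$ and an *output*. Its input is a vector $\sigma\in\mathbb R^{\mathcal C}$ that vanishes on its seven members and satisfies $\|\sigma\|_1\le\nu^3/N$. Here $\nu\in(0,1)$ is a small constant chosen below. The gate will detect the sign of $t\cdot\sigma$.

Define $n$ and $n'$, and choose $\zeta\in(0,1]$, so that
$$n=\sqrt{\kappa/\alpha},\qquad \alpha(1+nn')=\kappa/2,\qquad \zeta\bigl(\alpha(2+n'^2)+\kappa\bigr)\le\kappa/8. \tag{5}$$
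Put $J=3+n+|n'|+(\alpha+\kappa)/h$ and $\bar t=\tau(b+c'+4J\nu,\,b+J\nu)$. Define the vectors
$$\hat e_i=e_{y_i}-(\bar t/h)e_o,\qquad E=\hat e_1+n'\hat e_2+\hat e_3,\qquad I=J\nu(e_{y_1}+e_{y_2}+e_{y_3}+e_o).$$
The four producers have the following private vectors, where $r_1,r_2,r_4\in[0,1]$ and $r_3\in[-1,1]$:
$$
\begin{aligned}
z_1:&\quad I+be_{y_3}+|\sigma|+r_1(\sigma+\zeta\nu E),\\
z_2:&\quad I+|\sigma|+r_2(\sigma-\zeta\nu E),\\
z_3:&\quad I+be_{y_1}+r_3\nu(\hat e_1+n\hat e_2)-\frac{\alpha\nu^2r_3^2}{2h}e_o,\\
z_4:&\quad I+be_{y_2}+r_4\Bigl(\nu^4e_{\rm out}-\nu^2\hat e_3-\frac{\kappa\zeta\nu^3}{2h}e_o\Bigr).
\end{aligned}
$$
Here $|\sigma|$ is taken coordinatewise. The terms $I$ and $|\sigma|$ make all entries nonnegative. Each vector has $\ell_1$-norm at most $b+O(\nu)$.

Suppose that an equilibrium is regular and $o$ is on. The objective of $z_3$ is then strictly concave in $r_3$, so $z_3$ uses a single value. The other three vectors are affine in their parameters. We write $r_1,r_2,r_4$ for the mean parameters used, which are also optimal.

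**Lemma 5.** *The following holds for all sufficiently small $\nu$, uniformly in $N$ and $\sigma$. Consider a regular equilibrium with $\delta=\nu^2$ and $\beta\le\nu^2$ in which $o$ is on. Suppose that all other common and private vectors vanish at $y_1,y_2,y_3$. Then $r_4=1$ if $t\cdot\sigma>0$, and $r_4=0$ if $t\cdot\sigma<0$.*

*Proof.* Each $y_i$ receives value $b+O(\nu)$ from one producer and $O(\nu)$ from each of the others. By Lemma 1, it does not follow the others. So $t_{y_i}$ is given by $\tau$. The baseline values $\beta$ sum to $c'$. Replacing each $s_z$ by $1$, and omitting $\beta$ from the direct weight, changes the arguments of $\tau$ by $O(\nu^2)$.

Put $D=r_1-r_2$ and $\Delta_i=t\cdot\hat e_i=t_{y_i}-\bar t$. By Lemma 4, uniformly as $\nu\to0$,
$$
\begin{aligned}
\Delta_1/\nu&=(\alpha-\kappa)r_3+\alpha\zeta D+o(1),\\
\Delta_2/\nu&=\alpha nr_3+\alpha\zeta n'D+o(1),\\
\Delta_3/\nu&=\zeta(\alpha D-\kappa r_1)+o(1).
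\end{aligned}
$$
Let $F=t\cdot E$. By (5),
$$F/\nu=-\kappa r_3/2+\zeta\bigl(\alpha(2+n'^2)D-\kappa r_1\bigr)+o(1).$$
Hence $|F/\nu+\kappa r_3/2|\le\kappa/4$ for small $\nu$.

Let $\partial_i$ be the derivative of $z_i$'s objective in $r_i$, with $t$ held fixed. Using (5) again,
$$
\begin{aligned}
\partial_1&=t\cdot\sigma+\zeta\nu F,\qquad \partial_2=t\cdot\sigma-\zeta\nu F,\\
\partial_3&=\nu(\Delta_1+n\Delta_2)-\alpha\nu^2r_3=\nu^2\bigl(\kappa\zeta D/2+o(1)\bigr),\\
\partial_4&=\nu^4t_{\rm out}-\nu^2\Delta_3-\kappa\zeta\nu^3/2=\zeta\nu^3\bigl(\kappa r_1-\alpha D-\kappa/2+o(1)\bigr).
\end{aligned}
$$
A positive derivative forces the upper endpoint of the parameter range, and a negative derivative forces the lower endpoint.

Let $d_0=\min\{1/8,\kappa/(8\alpha)\}$. If $D\ge d_0$, then $r_3=1$ and $F\le-\kappa\nu/4$. Since $|t\cdot\sigma|\le\nu^3$, we get $\partial_1<0$ and $r_1=0$, which contradicts $D>0$. If $D\le-d_0$, then $r_3=-1$ and $F\ge\kappa\nu/4$. This gives $r_2=0$, which contradicts $D<0$. Thus $|D|<d_0$.

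Now use the exact identity $\partial_1+\partial_2=2\,t\cdot\sigma$.

- If $t\cdot\sigma>0$, then $r_1=1$ or $r_2=1$, so $r_1>7/8$. Hence $\kappa r_1-\alpha D-\kappa/2\ge\kappa/4$, and $r_4=1$.
- If $t\cdot\sigma<0$, then $r_1=0$ or $r_2=0$, so $r_1<1/8$. The same expression is at most $-\kappa/4$, and $r_4=0$. ∎

The gate therefore delivers $\nu^4$ or $0$ to its output according to the sign of its input, however small that input is.

### B.3 The Market

Put $b_1=(1+b)/2$. Fix $\nu$ so small that:

- Lemma 5 holds, $\nu^2\le1/2$, and $2\nu^3\le\rho w-c'$;
- private vectors have $\ell_1$-norm at most $1$;
- their entries are at most $b_1$ at the gate's own consumers and at most $1/4$ elsewhere.

Define the constants
$$R=\left\lceil\frac{2\max\{1,w\}}{\rho\nu^4}\right\rceil,\qquad v=\min\left\{\frac18,\ \frac{\rho w-c'}{160R}\right\}.$$

*Members.* For an integer $m$, take the following disjoint sets.

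- An *audience* numbered $1,\dots,5m+10$. It is divided into blocks $Y_i=\{5i+1,\dots,5i+5\}$ for $0\le i\le m+1$.
- Two *side groups* $Q_0,Q_1$, each of size $m$.
- Two anchors $o,o'$.
- For each audience or side-group member, $R$ gates with that member as output and $o$ as anchor.

This requires $(7m+10)(1+7R)+2$ members. Take the largest $m$ for which this number is at most $N$, and give the remaining members no special role. For large $N$ we have $m>5$ and $N\le64Rm$. Every member who is not a gate producer has $P_z=\{0\}$.

*Common vectors.* For $0\le j\le m$, let $W_j=\{5j+1,\dots,4j+m+10\}$ and
$$u_j=v\left(\mathbf 1_{W_j}+\frac5{2m}\mathbf 1_{Q_{j\bmod2}}+\Bigl(1+\frac jm\Bigr)\mathbf 1_{\{o,o'\}}\right).$$
Passing from $W_j$ to $W_{j+1}$ removes $Y_j$ and adds four consumers. All four lie in blocks with index at least $j+2$.

*Gate inputs.* Put $S_i=\sum_{y\in Y_i}t_y$ and $\eta=h/(2m)$. Up to a positive factor that ensures $\|\sigma\|_1\le\nu^3/N$, define $t\cdot\sigma$ to be
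$$\sum_{l<i}S_l-\frac{\eta}{2h}t_o\qquad\text{for outputs in }Y_i, \tag{6}$$
$$\sum_{l=0}^{m+1}(-1)^{l+1-i}(\eta/10)^lS_l\qquad\text{for outputs in }Q_i. \tag{7}$$

All items have entries at most $b_1$. Apply Lemma 3 with $\delta=\nu^2$, and take $N$ large enough that $\beta\le\nu^2$.

### B.4 Proof of Proposition 1

*Existence.* Let every producer choose the topic with $B(z|y)\le\beta$, and let the influencer split its budget equally. All weights other than $w$ are then at most $c'<\rho w$, so consumers follow only outside sources. Since $t=0$, no producer can change the influencer's allocation. This is a pure equilibrium.

*Optimal welfare.* Let every producer choose an item with common vector $u_0$. Let all consumers follow only the influencer, who splits its budget equally. Then
$$\Phi^*\ge h\,\theta(k)\,v\,(N-1)(m+10)=\Omega(N^2).$$

*Equilibrium welfare.* By Lemma 3(b), it suffices to show that every equilibrium has $A<L$. Suppose that $A\ge L$, so that the equilibrium is regular.

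Each anchor has $a_y\ge v(N-1)/2$, so both anchors are on for large $N$. Lemma 5 therefore applies to every gate. With Lemma 1, this gives three rules.

1. An output with positive input is on, because $a_y\ge R\nu^4/2\ge\max\{1,w\}/\rho$.
2. A side-group member with negative input is off, because $a_y\le c'+5vN/(2m)\le\rho w$.
3. An audience member with negative input is off if it lies in no $W_j$ for which $u_j$ is used. Indeed, the terms involving $\sigma$ contribute at most $2\nu^3/N$ per producer, so $a_y\le c'+2\nu^3\le\rho w$.

Suppose that nobody uses $u_0,\dots,u_{j-1}$. Block $Y_i$ meets only windows with index at most $i$. Applying (6) and rule 3 to $Y_0,\dots,Y_{j-1}$ in turn gives
$$S_0=\dots=S_{j-1}=0. \tag{8}$$

We claim that if $j\le m-2$, then nobody uses $u_j$ either. Fix a producer $z$ and put $V_i=v^{-1}\sum_{y\ne z}t_yu_i(y)$. The estimates below allow for the omitted coordinate $z$.

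**Case 1: $S_j\ge\eta$.** By (6) and rule 1, the four consumers in $W_{j+1}\setminus W_j$ are on. At least three of them differ from $z$.

In (7), the terms with $l<j$ vanish by (8). The terms with $l>j$ have total absolute value at most
$$\frac{5(\eta/10)^{j+1}}{1-\eta/10}<\eta(\eta/10)^j.$$
So the term $l=j$ determines the sign. By rules 1 and 2, $Q_{(j+1)\bmod2}$ is on and $Q_{j\bmod2}$ is off. Since $m>5$,
$$V_{j+1}-V_j\ge-5h+3h+\tfrac52\bigl(1-\tfrac1m\bigr)h>0.$$

**Case 2: $S_j<\eta\le S_{j+1}$.** The four added consumers are again on, by (6). Changing the side group loses at most $5h/2$. Hence
$$V_{j+1}-V_j\ge-\eta+3h-\tfrac52h>0.$$

**Case 3: $S_j<\eta$ and $S_{j+1}<\eta$.** The vectors $u_j$ and $u_{j+2}$ have the same side group, and $W_j\setminus W_{j+2}=Y_j\cup Y_{j+1}$. At least one anchor differs from $z$. Hence
$$V_{j+2}-V_j\ge-2\eta+2h/m>0.$$

In each case $u_j$ is not optimal for $z$, which proves the claim.

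By induction, nobody uses $u_0,\dots,u_{m-2}$. By (8), all audience members outside the last three blocks are off. Therefore $A\le v(15+5/2+4)<25\le L$, a contradiction. So every equilibrium has $\Phi\le3LN$. ∎

## Appendix C. Proof of Proposition 2

### C.1 Preliminary Result

**Lemma 6.** *Suppose that*
$$G\bigl(\theta'(0)/(1+\chi)\bigr)+G\bigl(\theta'(0)/w\bigr)>M. \tag{9}$$
*Then, for all sufficiently large $K$, some pure equilibrium is socially optimal.*

*Proof.* First suppose that $s_z=1$ for all $z$. For any $z\ne y$ we then have $a_y\ge B(z|y)+\chi\ge(1+\chi)B(z|y)$. By (9), the rates at multiplier $\theta'(0)B(z|y)$ would sum to more than $M$. So the optimal multiplier of $y$ satisfies
$$\Lambda>\theta'(0)B(z|y)\qquad\text{for every }z\ne y. \tag{10}$$

We next show that, for large $K$, no pure social optimum has direct following. Otherwise, take optima with $K_i\to\infty$ in which a fixed $y$ follows a fixed $z$. Pass to a subsequence along which the topics, the consumer rates and $s$ converge.

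Regard $\Phi$ as a continuous function of these variables. It is nondecreasing in $s$. Equal splitting of $K_i$ shows that the optimal values tend to the maximum of $\Phi$ at $s=\mathbf 1$. Two facts follow. The limiting consumer rates are optimal for $s=\mathbf 1$, and $\sum_{z'}(1-s_{z'})\gamma_{z'}=0$ in the limit. By (10), $y$ has no direct following in the limit.

Let $\Lambda_i$ be the multiplier of $y$ along the sequence, and let $\Lambda$ be the one in (10) for the limiting topics.

- If $\lambda(y)>0$ in the limit, (2) for the outside sources gives $\liminf\Lambda_i\ge\Lambda$.
- Otherwise $t_y=h$ in the limit. Then $\gamma_{z'}>0$, and hence $s_{z'}=1$, for every $z'\ne y$. Now (2) for the influencer as a source gives $\liminf\Lambda_i\ge\Lambda$.

In both cases, (10) shows that $y$ does not follow $z$ for large $i$. This is a contradiction.

For large $K$, take a pure optimum. It has no direct following, so
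$$\Phi=\sum_zs_z\gamma_z+w\sum_y\theta(\lambda(y)).$$
Replace each topic by one that maximizes $\gamma_z$. If $t=0$, also split $K$ equally. Neither change lowers $\Phi$, so the profile remains optimal. At any optimum, the consumers and the influencer maximize their own objectives. Lemma 2(a) gives the producers' condition. ∎

### C.2 Proof of Proposition 2

*(a)* If $t=0$, every $s_z$ is at least $1/2$ for large $K$. Otherwise, all $\gamma_z$ are at most $\sum_yt_y$. All but at most one $z$ have $t_z\le\frac12\sum_yt_y$, and hence $\gamma_z\ge\frac12p_{\min}q_{\min}\sum_yt_y$. By Lemma 2(b), all but at most one $s_z$ are at least $1/2$ for large $K$.

Thus $a_y\ge\chi/2$, and $U_y\ge h\max\{w,\chi/2\}$ in equilibrium. Every profile has $U_y\le h(2N+w)$, which proves (a).

*(c)* If $\chi>\chi_2$, the first term of (9) exceeds $M$, so Lemma 6 applies.

*(b)* If $w\ge\chi_1/\rho$, then (1) gives (9), and Lemma 6 applies again. So assume that $w<\chi_1/\rho$. Choose $\delta\in(0,1/2]$ with $(1-\delta)c>\chi_1$ and $(1-\delta)(1+c)\ge1$.

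Consider an auxiliary game. The influencer maximizes $\sum_zs_z\gamma_z$ subject to the added restriction $s_z\ge1-\delta$ for all $z$. Each producer maximizes $\gamma_z$ over the convex hull of its attainable value vectors. Consumers are unchanged. For large $K$, the strategy sets are nonempty, compact, convex and finite-dimensional. The payoffs are continuous and concave in each player's own strategy. Every such game has an equilibrium [10]. Fix one.

For each $z\ne y$ we have $a_y\ge(1-\delta)(B(z|y)+c)\ge B(z|y)$. So every direct rate of $y$ is at most $\mu_0=\mu_0(y)$. By Lemma 1, a directly followed producer satisfies $B(z|y)>\rho a_y\ge\frac\rho2\sum_{z'\ne y}B(z'|y)$. There are therefore at most $2/\rho$ such producers, and
$$\lambda(y)\ge M-(1+2/\rho)\mu_0.$$
If the right side is positive, (2) gives
$$(1-\delta)c\,\theta'(\mu_0)\le w\,\theta'(\lambda(y))\le\frac{\chi_1}\rho\,\theta'\bigl(M-(1+2/\rho)\mu_0\bigr).$$
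The outer inequality fails at $\mu_0=0$, and by continuity it fails near zero. Hence every $t_y$ is at least some $t_*>0$ that depends only on $\theta,M,c$.

It follows that $t_*p_{\min}q_{\min}(N-1)\le\gamma_z\le N-1$ for every $z$. By Lemma 2(b), for large $K$ the influencer's unique unrestricted optimum satisfies the added restriction. The profile is therefore an equilibrium of the original game.

Let $B^*$ be the values at a social optimum, and put $Z=\sum_z\sum_{y\ne z}B^*(z|y)$. Each producer maximizes $\gamma_z$, so $\Phi\ge\sum_zs_z\gamma_z\ge t_*Z/2$. Each consumer optimizes, so $\Phi\ge Nwh$. Therefore
$$\Phi^*\le2hZ+Nwh\le(1+4h/t_*)\Phi.\qquad∎$$

## Appendix D. Proof of Proposition 3

Choose $c'\in(c,\chi_2)$. Since $1/(1+c')>\rho$, there are $b,r_*\in(0,1)$ with
$$\rho':=\frac{r_*b}{r_*b+c'}>\rho.$$
Suppose that a consumer divides $M$ between the influencer and one producer whose weight is at least $\rho'a_y$. By (2), either $\mu_0=0$ or $\theta'(\mu_0)\ge\rho'\theta'(M-\mu_0)$. The latter fails near $\mu_0=M$. So $t_y\le h'$ for a constant $h'\in(0,h)$. Choose $b'$ with $h'b<hb'<hb$.

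Take the constants $L$ and $k$ of Lemma 3 for $w=\rho c'/2$, $b_1=(1+b)/2$ and $\delta=1/2$. Put $v=(1-b)/2$. Choose a constant integer $n_0$ with $h\theta(k)vn_0\ge8L$.

The menu system has one common vector. It equals $v$ at each of $n_0$ anchors and zero elsewhere. Let $o$ be one of the anchors. Among the other members, form $\lfloor N/3\rfloor$ disjoint pairs $(z,y)$, and set $P_z=\{be_y,\,b'e_o\}$. All other private sets are $\{0\}$.

If everyone follows the influencer, who splits its budget equally, the anchors alone give $\Phi^*\ge h\theta(k)vn_0(N-1)\ge4LN$. Lemma 3(b) gives $\Phi^*\le(2n_0+L)N$. An equilibrium with $A<L$ therefore has $\Phi\le3LN\le\frac34\Phi^*$.

Every other equilibrium is regular, and for large $N$ its anchors are on. Consider a pair $(z,y)$ in which $z$ puts weight $r$ on $be_y$. Then
$$c'/2\le a_y\le c'+rb,\qquad B(z|y)\ge rb.$$
By Lemma 1, for large $N$ the consumer $y$ follows no source other than the influencer and $z$. If $r\ge r_*$, then $t_yb\le h'b<hb'$, so $z$ would not use $be_y$. Hence $r<r_*$.

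Now move every paired producer entirely to its vector $be_y$, keeping all rates fixed. Concavity gives $\theta(\mu_0)+\theta(M-\mu_0)\ge h$. So each pair increases welfare by
$$(1-r)\Bigl[b\bigl(s_z\theta(\mu_0)+\theta(M-\mu_0)\bigr)-b's_zh\Bigr]\ge\tfrac12(1-r_*)h(b-b').$$
Thus $\Phi^*-\Phi=\Omega(N)$, while $\Phi^*=O(N)$. This proves the proposition. ∎
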